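\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CON}{\mathit{CON}}
\newcommand{\ADD}{\mathit{ADD}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ex}[2]{#1\langle #2\rangle}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\nxt}{\mathit{next}}

\title{Enumerating the minimal contractions of a finite preference relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing preferences from a strict partial order usually forces other preferences out as well, and there may be exponentially many minimal ways to choose them. Existing algorithms return one such choice, or the union of all of them. We show that for finite relations all the choices can be listed with delay $O(m\Delta^2)$ and space $O(m)$, where $m$ is the number of preferences and $\Delta$ is the largest number of preferences involving one tuple. Any set of preferences may be protected. The proof rests on an exchange property of strict partial orders. The same property lists, with polynomial delay and space, the maximal strict partial orders inside an arbitrary finite relation. We extend this to irreflexive graded preferences on a finite scale and to finite $\mathcal J$-trivial semigroups. Finally, we consider a variant in which preferences are also added and cycles are tolerated. There, polynomial delay and space would imply that $k$-cliques can be detected in time $n^{k/2+O(1)}$ and space $n^{O(1)}$.
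\end{abstract}

\section{Introduction}

In the binary relation framework \cite{Ch03,Ki02}, the preferences of a user form a \emph{strict partial order (SPO)} $\succ$ over tuples. Mindolin and Chomicki \cite{MC} introduced \emph{contraction} in this framework. The user names a set $\CON$ of preferences that she no longer holds. The system removes $\CON$, together with an inclusion-minimal set of further preferences, so that the remainder is again an SPO. The removed set is called a \emph{minimal full contractor}.

\begin{example}\label{ex:hotels}
Ann ranks four hotels as $a\succ b\succ c\succ d$. Later she withdraws the preference $ad$, that is, the statement that $a$ is better than $d$. She cannot keep both $ab$ and $bd$, nor both $ac$ and $cd$. A minimal contraction leaves one of
\[
\{bc,bd,cd\},\qquad \{ac,bc,bd\},\qquad \{ab,cd\},\qquad \{ab,ac,bc\}.
\]
With $k$ hotels between $a$ and $d$ there are $2^k$ possibilities. Her request does not say which one she means.
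\end{example}

The remedy envisaged in \cite{MC} is a dialogue in which the user inspects a contraction and may reject it in favor of an alternative. The algorithms given there compute one distinguished minimal full contractor, or the union of all of them, possibly subject to the protection of some preferences. They give no systematic access to the alternatives. For that we need to produce the alternatives one after another, without omissions or repetitions, and with a short wait for each.

The usual methods do not give this directly. Transitivity is a Horn condition, but the maximal models of a Horn formula cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{KSS}. Backtracking on whether each preference is kept runs into an NP-complete test (Proposition~\ref{prop:hard}). Minimal full contractors are also minimal multicuts of a transitive digraph, but the published algorithms for minimal multicuts concern undirected graphs, and their delay grows with the number of solutions already found \cite{K08,KK}.

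Our results all concern finite relations.

First, we prove an exchange property. Any minimal contraction can be turned into any other by restoring one preference at a time, with a local correction after each step. No preference of the target is ever lost on the way (Theorem~\ref{thm:exchange}).

Second, and this is the main result, we list all minimal full contractors, with or without protection, with delay $O(m\Delta^2)$ and linear space (Theorem~\ref{thm:main}). Here $m$ is the size of $\succ$ and $\Delta$ is its maximum degree. For comparison, the bound in \cite{MC} for computing a single contractor is $O(|\CON|^2\,m\log m)$.

Third, we allow the stated preferences to contain cycles. The maximal SPOs inside any finite relation can be listed with polynomial delay and space (Theorem~\ref{thm:cyclic}).

Fourth, we show that the exchange property needs only associativity and an acyclicity condition. This gives an enumeration theorem for finite semigroups satisfying that condition (Theorem~\ref{thm:semigroup}), and hence for irreflexive graded preferences on a finite scale (Corollary~\ref{cor:graded}).

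Finally, we give evidence that the results do not extend to a change that adds preferences, discards two, and tolerates cycles in the outcome. Polynomial delay and space for that problem would give $k$-clique detection in time $n^{k/2+O(1)}$ and space $n^{O(1)}$ (Theorem~\ref{thm:clique}). This last result is a reduction. The others use no complexity assumption.

\section{Basic Notions}

Let $V$ be a finite set of tuples. A pair $(x,y)$ is written $xy$ and called an \emph{edge}. An SPO is an irreflexive and transitive set of edges. We write $\TC$ for transitive closure, and $T+e$ and $T-e$ for $T\cup\{e\}$ and $T-\{e\}$.

\begin{definition}[\cite{MC}]
Let $\succ$ be an SPO and let $\CON,P^+\subseteq{\succ}$. A \emph{full contractor} of $\succ$ by $\CON$ is a set $P^-$ such that $\CON\subseteq P^-\subseteq{\succ}$ and ${\succ}-P^-$ is an SPO. It is \emph{minimal} if no proper subset is a full contractor, and \emph{$P^+$-protecting} if $P^-\cap P^+=\emptyset$.
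\end{definition}

It is convenient to work with the preferences that remain.

\begin{definition}
Let $R$ be an irreflexive relation and let $P\subseteq R$ be transitive. A \emph{suborder} of $R$ is a transitive relation $T$ with $P\subseteq T\subseteq R$. It is \emph{maximal} if no other suborder contains it.
\end{definition}

The set $P$ will always be clear from the context. Every suborder is an SPO. Take $R={\succ}-\CON$ and $P=\TC(P^+)$. If $P\not\subseteq R$, no protecting contractor exists. Otherwise $T\mapsto{\succ}-T$ is a bijection from the maximal suborders of $R$ to the $P^+$-protecting minimal full contractors.

A \emph{numbering} of an SPO is a bijection $\nu:V\to\{1,\dots,|V|\}$ that increases along every edge. The \emph{span} of $xy$ is $\nu(y)-\nu(x)$. An edge implied by two consecutive edges has a larger span than either of them.

An algorithm \emph{lists} a family if it outputs every member exactly once. Its \emph{delay} is the longest time spent before the first output, between two outputs, or after the last one \cite{JYP}. Space is measured in machine words and excludes the output.

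\section{Exchanging preferences}

Suppose that the user looks at a suborder $T$ and asks to have an edge $xy$ back. Closing $T+xy$ transitively may produce a discarded edge. We do the opposite: we add nothing but $xy$, and remove the edges that would force a further addition.

\begin{definition}
Let $T$ be an SPO and let $e=xy\notin T$, where $x\ne y$. The \emph{blockers} of $e$ are the edges in
\[
B_T(e)=\{ux\in T\mid uy\notin T\}\ \cup\ \{yv\in T\mid xv\notin T\}.
\]
The \emph{exchange} of $T$ at $e$ is $\ex{T}{e}=(T-B_T(e))+e$.
\end{definition}

Removing edges from an SPO normally calls for a new contraction, which can again be done in many ways. The next lemma shows that removing the blockers never does.

\begin{lemma}\label{lem:pivot}
The relation $\ex{T}{e}$ is an SPO. It contains every transitive $S$ with $e\in S\subseteq T+e$.
\end{lemma}

\begin{proof}
Write $B=B_T(e)$. Every edge of $B$ ends in $x$ or starts in $y$. Irreflexivity is clear. Let $ab,bc\in\ex{T}{e}$.

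Suppose that $ab=e$. Then $yc\in T-B$, so $xc\in T$. This edge does not end in $x$, because $T$ is irreflexive, and it does not start in $y$. Hence $xc\in T-B$. The case $bc=e$ is symmetric.

Otherwise $ab,bc\in T-B$, and so $ac\in T$. If $c=x$, then $bx\notin B$ gives $by\in T$, and therefore $ay\in T$. If $a=y$, then $yb\notin B$ gives $xb\in T$, and therefore $xc\in T$. So $ac$ belongs to neither part of $B$. This proves transitivity.

Now let $S$ be as in the statement. If $ux\in S$, then $uy\in S$. Since $u\neq x$, we have $uy\ne e$, so $uy\in T$. In the same way $yv\in S$ implies $xv\in T$. Hence $S\cap B=\emptyset$.
\end{proof}

In particular, $T+e$ is transitive if and only if $B_T(e)=\emptyset$. We also need the standard fact that an order can be enlarged to a given larger order one pair at a time.

\begin{lemma}\label{lem:step}
If $K\subsetneq S$ are SPOs, then $K+e$ is transitive for some $e\in S-K$.
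\end{lemma}

\begin{proof}
Fix a numbering of $S$ and choose $e=xy\in S-K$ of largest span. If $ux\in K$, then $uy$ lies in $S$ and has a larger span than $e$, so $uy\in K$. Likewise, $yv\in K$ implies $xv\in K$.
\end{proof}

\begin{corollary}\label{cor:test}
A suborder $T$ of $R$ is maximal if and only if $B_T(e)\neq\emptyset$ for every $e\in R-T$.
\end{corollary}

\begin{theorem}[Exchange property]\label{thm:exchange}
Let $T$ and $S$ be distinct maximal suborders of a finite irreflexive relation $R$. There is an edge $e\in S-T$ such that $\ex{T}{e}$ is a suborder of $R$ containing $(T\cap S)+e$.
\end{theorem}

\begin{proof}
The SPO $K=T\cap S$ contains $P$ and is a proper subset of $S$. By Lemma~\ref{lem:step}, $K+e$ is transitive for some $e\in S-T$. By Lemma~\ref{lem:pivot}, $\ex{T}{e}$ is an SPO containing $K+e$. It lies inside $T+e\subseteq R$.
\end{proof}

If we extend $\ex{T}{e}$ to a maximal suborder in any way and repeat, we reach $S$ after at most $|S-T|$ exchanges.

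\begin{example}
In Example~\ref{ex:hotels}, let $T=\{bc,bd,cd\}$ and $S=\{ab,ac,bc\}$. The missing edge of largest span is $ac$. Its only blocker is $cd$, and the exchange gives $\{ac,bc,bd\}$. A second exchange, at $ab$, removes $bd$ and gives $S$. The order matters: starting with $ab$ would have removed the wanted edge $bc$.
\end{example}

\section{Enumeration of minimal full contractors}\label{sec:main}

\begin{theorem}[Enumeration of minimal full contractors]\label{thm:main}
Let $\succ$ be a finite SPO with $m\ge1$ edges, in which every tuple is incident with at most $\Delta$ edges. For any $\CON,P^+\subseteq{\succ}$, the $P^+$-protecting minimal full contractors of $\succ$ by $\CON$ can be listed with delay $O(m\Delta^2)$ and space $O(m)$.
\end{theorem}

We admit the edges one at a time, following the scheme used for maximal independent sets in \cite{TIAS,LLR}. In general, a solution can have exponentially many successors in such a scheme when one more element is admitted. We show that it has at most two if the edges are admitted from the longest to the shortest.

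Ignore isolated tuples. Let $R={\succ}-\CON$ and $P=\TC(P^+)$, and assume $P\subseteq R$. Fix a numbering of $\succ$, and let $e_1,\dots,e_q$ be the edges of $R-P$ in order of nonincreasing span. Put $R_i=P\cup\{e_1,\dots,e_i\}$, and let $\M_i$ be the family of maximal suborders of $R_i$. Thus $\M_0=\{P\}$, and we want to list $\M_q$.

For a suborder $S$ of $R_i$, let $\comp_i(S)$ be the result of scanning $e_1,\dots,e_i$ and adding each edge whose addition keeps the current relation transitive.

\begin{lemma}\label{lem:levels}
Let $S$ be a suborder of $R_i$.
\begin{enumerate}
\item If $i\ge1$, then $S-e_i$ is a suborder of $R_{i-1}$.
\item $\comp_i(S)\in\M_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that two consecutive edges of $S$ imply $e_i$. Their spans are smaller than that of $e_i$, so both lie in $P$. Then $e_i\in P$, a contradiction.

(2) Let $S'=\comp_i(S)$. If $S'$ is not maximal, then by Lemma~\ref{lem:step} there is $f=xy\in R_i-S'$ such that $S'+f$ is transitive. Let $S''\subseteq S'$ be the current relation when $f$ was scanned. If $ux\in S''$, then $uy\in S'$. The edge $uy$ has a larger span than $f$, so it lies in $P$ or precedes $f$ in the scan. In both cases $uy\in S''$. The same argument applies to edges $yv\in S''$. Hence $f$ had no blocker and would have been added.
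\end{proof}

Define the \emph{parent} of $S\in\M_i$ to be $\comp_{i-1}(S-e_i)\in\M_{i-1}$. This gives a tree whose level $i$ is $\M_i$.

\begin{lemma}\label{lem:tree}
Let $T\in\M_{i-1}$ and $e=e_i=xy$.
\begin{enumerate}
\item Every child of $T$ is equal to $T$ or to $\ex{T}{e}$.
\item If $B_T(e)=\emptyset$, then $T+e$ is the only child of $T$. Otherwise $T$ is a child of $T$.
\item If $e\in S\in\M_i$, then the computation of $\comp_{i-1}(S-e)$ adds only edges that end in $x$ or start in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e\in S\in\M_i$, and let $T'$ be the parent of $S$. Then $S\subseteq T'+e$, so Lemma~\ref{lem:pivot} gives $S\subseteq\ex{T'}{e}\subseteq R_i$. By maximality, $S=\ex{T'}{e}$. It follows that $T'-S=B_{T'}(e)$, which proves (3). It also proves (1) for children containing $e$. A member of $\M_i$ not containing $e$ belongs to $\M_{i-1}$ and equals its parent. This completes (1).

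For (2), let $S\supseteq T$ be a suborder of $R_i$. By Lemma~\ref{lem:levels} and the maximality of $T$, we have $S-e=T$. So the only candidates for $S$ are $T$ and $T+e$. The second is a suborder exactly when $B_T(e)=\emptyset$. Whichever of the two is maximal has parent $T$.
\end{proof}

\begin{algorithm}[ht]
\caption{{\tt allContr}$(i,T)$, started as {\tt allContr}$(0,P)$}\label{alg:all}
\begin{algorithmic}[1]
\IF{$i=q$}
  \STATE output ${\succ}-T$
\ELSE
  \STATE $e\gets e_{i+1}$
  \IF{$B_T(e)\ne\emptyset$}
    \STATE {\tt allContr}$(i+1,T)$
  \ENDIF
  \STATE $S\gets\ex{T}{e}$
  \IF{$S\in\M_{i+1}$ and $\comp_i(S-e)=T$}
    \STATE {\tt allContr}$(i+1,S)$
  \ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tree}, Algorithm~\ref{alg:all} traverses the tree depth first, and every leaf is at level $q$. So each contractor is output once, and $O(m)$ nodes are visited between two outputs. It remains to spend $O(\Delta^2)$ time per visit within linear space.

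Store $\succ$ in adjacency lists, keeping the edges $e_j$ in the order of their indices, and mark the edges of the current relation $T$. For each $xy\in R$ keep the counter
\[
\beta(xy)=|\{u\mid ux\in T,\ uy\notin T\}|+|\{v\mid yv\in T,\ xv\notin T\}|.
\]
At level $i$, keep also the number of edges of $R_i-T$ whose counter is zero. By Corollary~\ref{cor:test}, a suborder of $R_i$ is maximal exactly when this number is zero.

Inserting or deleting an edge $ab$ changes only the counters of edges incident with $a$ or $b$. Each change depends on the mark of one other edge incident with $a$ or $b$. We temporarily copy these two adjacency lists into arrays indexed by tuples, and the update then takes $O(\Delta)$ time.

The blockers of an edge are found, and checked against $P$, in $O(\Delta)$ time. An exchange makes $O(\Delta)$ updates. By Lemma~\ref{lem:tree}(3), computing the parent of a member of $\M_i$ scans and updates $O(\Delta)$ edges. So the test in the algorithm can be performed and undone in $O(\Delta^2)$ time.

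No recursion stack is needed. To return from a node at level $i$ we recompute its parent, and the presence of $e_i$ tells us which child we have left. The space is therefore $O(m)$.

Finally, numbering and sorting take $O(m)$ time. We obtain $P$ in $O(m\Delta)$ time by going through the edges in order of increasing span and testing whether each lies in $P^+$ or is implied by two edges already found. Initializing the counters also takes $O(m\Delta)$ time.
\end{proof}

\section{Enumeration in the presence of conflicts}\label{sec:cyclic}

Preferences collected from several sources, or at different times, may form cycles. Cycles can make the revision operators of \cite{Ch07} fail, and \cite{MC} suggests using contraction to resolve them. The natural candidates for a resolution are the maximal SPOs inside the collected relation. In database terms, they are its repairs by deletion \cite{CM} under the constraints of transitivity and irreflexivity.

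Theorem~\ref{thm:exchange} still applies. However, there is no longer one numbering that suits all solutions, so the tree of Section~\ref{sec:main} is not available. The following lemma constructs another tree. It is a form of reverse search \cite{AF} in which, as in \cite{BLM}, the parent is recovered by rebuilding a path from the root.

\begin{lemma}\label{lem:reverse}
Let $\M$ be a family of pairwise incomparable subsets of an explicitly given finite set $E$. Suppose that a member $T_0\in\M$ and a partial function $\nxt:\M\times E\to\M$ are computable in polynomial time. Suppose also that for all distinct $T,S\in\M$ there is $e\in S-T$ with
\begin{equation}\label{eq:next}
(T\cap S)+e\ \subseteq\ \nxt(T,e).
\end{equation}
Then $\M$ can be listed with polynomial delay and polynomial space.
\end{lemma}

\begin{proof}
Order $E$ arbitrarily. The \emph{route} of $S\in\M$ starts at $T_0$. As long as $T_j\neq S$, let $f_j$ be the least element of $S-T_j$ satisfying \eqref{eq:next} for $T=T_j$, and put $T_{j+1}=\nxt(T_j,f_j)$. The sets $T_j\cap S$ increase strictly, so $T_\ell=S$ for some $\ell\le|E|$. Define
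\[
\mathit{key}(S)=\bigl(|T_0-S|,\ f_0,\ |T_1-S|,\ f_1,\ \dots,\ f_{\ell-1},\ |T_\ell-S|\bigr).
\]
If $S\ne T_0$, call $S'=T_{\ell-1}$ its parent. We claim that $\mathit{key}(S')$ is lexicographically smaller than $\mathit{key}(S)$.

Suppose that $j\le\ell-1$ and that the first $2j$ entries of the two keys agree. Then both routes pass through $T_j$. Since $T_j\cap S\subseteq T_{\ell-1}\cap S\subseteq S'$, we have $|T_j-S'|\le|T_j-S|$. If this inequality is strict, the claim holds. It is strict for $j=\ell-1$, because $S'\not\subseteq S$.

In the case of equality we thus have $j<\ell-1$ and $T_j\cap S'=T_j\cap S$. Moreover, $f_j\in T_{j+1}\cap S\subseteq S'$. So $f_j$ is also eligible at this point of the route of $S'$. That route either chooses a smaller element, which proves the claim, or chooses $f_j$, and we continue with $j+1$.

By the claim, the parent relation has no cycles, so it is a tree rooted at $T_0$. To find the children of $T$, try every $e\in E$, and accept $\nxt(T,e)$ if the last step of its route is the pair $(T,e)$. To return from a node, recompute its route. This recovers both the parent and the place at which to resume. Hence the tree can be traversed in polynomial space, with polynomial time per move. Output a node on entering it if its depth is even, and on leaving it otherwise \cite{Uno}. Then only a constant number of moves separates two outputs.
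\end{proof}

\begin{theorem}[Maximal orders in an arbitrary relation]\label{thm:cyclic}
Given finite relations $R$ and $P^+$, the maximal SPOs $T$ with $P^+\subseteq T\subseteq R$ can be listed with polynomial delay and polynomial space.
\end{theorem}

\begin{proof}
Remove the loops from $R$ and put $P=\TC(P^+)$. If $P\not\subseteq R$, there is no solution. Otherwise, by Corollary~\ref{cor:test}, any suborder can be completed to a maximal one by repeatedly adding the first edge that has no blocker. Let $T_0$ be the completion of $P$. For $e\in R-T$ with $P\subseteq\ex{T}{e}$, let $\nxt(T,e)$ be the completion of $\ex{T}{e}$. Theorem~\ref{thm:exchange} gives \eqref{eq:next}, and Lemma~\ref{lem:reverse} applies.
\end{proof}

This gives one way to add a set $\ADD$ and discard a set $\CON$ at the same time. Take $P^+=\ADD$ and $R=\TC({\succ}\cup\ADD)-\CON$. A solution exists whenever some SPO contains $\ADD$ and avoids $\CON$. If $\TC({\succ}\cup\ADD)$ is such an SPO, it is the only solution. If $\ADD\subseteq{\succ}$, we recover protecting contraction. Note that maximality here refers to all derivable preferences, and not just to the old ones.

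\section{Graded preferences}

Preferences are sometimes given with a strength, together with a rule for combining strengths along a path. To cover this case, we identify what Lemmas~\ref{lem:pivot} and~\ref{lem:step} really use. The first needs only associativity. A \emph{subsemigroup} is a subset closed under the product, and we allow it to be empty.

\begin{lemma}\label{lem:semigroup}
Let $T$ be a subsemigroup of any semigroup. Let $e\notin T$ satisfy $e^2,e^3\in T+e$, and put
\[
A=\{a\in T\mid ae,\ ea,\ eae\in T+e\}.
\]
The subsemigroup generated by $A+e$ lies inside $T+e$. It contains every subsemigroup $K$ with $e\in K\subseteq T+e$.
\end{lemma}

\begin{proof}
The last statement holds because $K-e\subseteq A$. We show by induction on length that every word over $A+e$ has its value in $T+e$. This is clear for one letter.

Consider the factors of a longer word that have one of the forms $ae$, $ea$, $eae$, $ee$, $eee$, with $a\in A$. If one of them has the value $e$, replace it by $e$ and use induction. Otherwise all of them have values in $T$.

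In that case, cut every maximal run of at least two letters $e$ into blocks $ee$ and $eee$. Attach every remaining $e$ to the letter of $A$ before it. If such an $e$ starts the word, attach it to the block that follows it instead. Every block is now a letter of $A$ or one of the factors above. So the value of the word is a product of elements of $T$.
\end{proof}

Lemma~\ref{lem:step} needs an acyclicity condition. For a semigroup $T$, write $T^1$ for $T$ with an identity adjoined, and put $a\le_T b$ if $a\in T^1bT^1$. The semigroup is \emph{$\mathcal J$-trivial} if the preorder $\le_T$ is antisymmetric.

\begin{theorem}[Maximal subsemigroups]\label{thm:semigroup}
Let a finite semigroup be given by its multiplication table, together with subsets $P\subseteq D$. Assume that every subsemigroup contained in $D$ is $\mathcal J$-trivial. Then the subsemigroups $T$ that are maximal subject to $P\subseteq T\subseteq D$ can be listed with polynomial delay and polynomial space.

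The assumption holds if the whole semigroup is $\mathcal J$-trivial. It also holds if the semigroup has a zero and $D$ contains no other idempotent.
\end{theorem}

\begin{proof}
If the subsemigroup generated by $P$ leaves $D$, there is no solution. A subsemigroup inside $D$ can be completed to a maximal one greedily, by adding elements as long as the generated subsemigroup stays inside $D$. This gives $T_0$. For $e\in D-T$, let $\nxt(T,e)$ be the completion of the subsemigroup from Lemma~\ref{lem:semigroup}, provided that the lemma applies and this subsemigroup contains $P$.

Let $T\ne S$ be solutions, and choose $e\in S-T$ minimal with respect to $\le_S$. Every element of $S^1eS^1$ other than $e$ is strictly below $e$, and so lies in $T$. Hence $K=(T\cap S)+e$ is a subsemigroup. In particular $e^2,e^3\in T+e$. Lemma~\ref{lem:semigroup} now gives \eqref{eq:next}, and Lemma~\ref{lem:reverse} applies.

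A subsemigroup of a $\mathcal J$-trivial semigroup is $\mathcal J$-trivial. For the last statement, suppose that a subsemigroup $T\subseteq D$ has elements $a\neq b$ with $a=ubv$ and $b=u'av'$, where $u,v,u',v'\in T^1$. Then $a=(uu')^r\,a\,(v'v)^r$ for all $r$, and at least one of $uu'$ and $v'v$ lies in $T$. Some power of that element is idempotent, and hence is zero. So $a$ is zero, and then so is $b$, a contradiction.
\end{proof}

A \emph{scale} is a finite chain $\Lambda$ with an associative and monotone operation $\otimes$, given by its table, for which the least element $0$ is absorbing. The minimum and all other t-norms on finite chains are examples. A \emph{graded relation} $\mu:V\times V\to\Lambda$ is \emph{transitive} if $\mu(x,z)\ge\mu(x,y)\otimes\mu(y,z)$ for all $x,y,z$. Contraction now imposes upper bounds on strengths, and protection imposes lower bounds.

\begin{corollary}\label{cor:graded}
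Let $\lambda\le\rho$ be graded relations on a finite set and a finite scale, with $\rho(x,x)=0$ for all $x$. The pointwise maximal transitive $\mu$ with $\lambda\le\mu\le\rho$ can be listed with delay and space polynomial in $|V|$ and $|\Lambda|$.
\end{corollary}

\begin{proof}
Form a semigroup from a zero and the triples $(x,a,y)$ with $0\neq a\in\Lambda$. Put $(x,a,y)(y,b,z)=(x,a\otimes b,z)$ if $a\otimes b\ne0$, and let all other products be zero. For a graded relation $\mu$, let $[\mu]$ consist of the zero and the triples with $a\le\mu(x,y)$.

If $\mu$ is transitive, then $[\mu]$ is a subsemigroup by monotonicity. Conversely, given a subsemigroup $T$, let $\mu(x,y)$ be the largest $a$ with $(x,a,y)\in T$, or $0$ if there is none. Then $\mu$ is transitive and $T\subseteq[\mu]$. So the maximal subsemigroups between $[\lambda]$ and $[\rho]$ are exactly the sets $[\mu]$ for the required $\mu$. A nonzero idempotent has the form $(x,a,x)$ and is not in $[\rho]$. Theorem~\ref{thm:semigroup} applies.
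\end{proof}

\section{Limits of enumeration}

We first note that listing cannot be strengthened to counting, or to finding a contractor that contains prescribed edges, unless these hard problems are easy in general.

\begin{proposition}\label{prop:hard}
Given finite $\succ$, $\CON$ and $Q\subseteq{\succ}$, it is NP-complete to decide whether some minimal full contractor of $\succ$ by $\CON$ contains $Q$. Counting the minimal full contractors is \#P-complete.
\end{proposition}

\begin{proof}
Membership follows from Corollary~\ref{cor:test}. Given a bipartite graph with sides $U,W$ and edges $E\subseteq U\times W$, take a new tuple $z$ and put
\[
{\succ}=(U\times\{z\})\cup(\{z\}\times W)\cup(U\times W),\qquad \CON=E.
\]
A maximal suborder contains all of $(U\times W)-E$, and the tuples that it joins to $z$ form a maximal independent set. This correspondence is a bijection.

Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals \cite{Go}. For each variable $i$, take adjacent vertices $a_i\in U$ and $b_i\in W$. Represent a positive clause by a vertex of $W$ adjacent to its $a_i$, and a negative clause by a vertex of $U$ adjacent to its $b_i$. The maximal independent sets avoiding all clause vertices correspond to the satisfying assignments. Let $Q$ consist of the edges between $z$ and the clause vertices.

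Counting independent sets in bipartite graphs is \#P-complete \cite{PB}. Attaching a new leaf to every vertex puts them in bijection with the maximal independent sets of the new graph.
\end{proof}

In the preceding sections, a preference could remain after the preferences implying it had been removed. Consider instead a change in which new consequences hold only as long as their premises do, and in which a cycle is tolerated and read as a tie.

\begin{definition}
Let $\succ$ and $\ADD$ be finite SPOs, and let $\CON\subseteq{\succ}$. A \emph{weak revision} is a maximal set $F\subseteq{\succ}$ such that $\TC(F\cup\ADD)\cap\CON=\emptyset$.
\end{definition}

\begin{theorem}[Weak revisions and cliques]\label{thm:clique}
Suppose that weak revisions can be listed with polynomial delay when $|\CON|=2$. Then there is a constant $c$ such that, for every fixed $k\ge4$, a $k$-clique in an $n$-vertex graph can be detected in time $O(n^{k/2+c})$. If the listing algorithm also uses polynomial space, then the detection algorithm uses space $O(n^c)$.
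\end{theorem}

The proof is in Appendix A. The same conclusion holds for listing the minimal vertex sets that separate two given vertices of a digraph in both directions.

Several hypotheses of fine-grained complexity, including the usual one on $k$-cliques, have recently been refuted or reported to be false; see \cite{Fi} and the references in \cite{JMN}. We therefore draw no lower bound from the time estimate alone. With little space, the best result known to us counts $6$-cliques in time $O(n^{5.97})$ and logarithmic space \cite{JMN}. This is very far from the exponent $k/2$.

\section{Related work}

\subsection{Relationships with other work on transitive relations}

Minimal, protecting and meet contraction are due to Mindolin and Chomicki \cite{MC}. They also treat infinite relations given by formulas, which we do not. Corollary~\ref{cor:test} is a variant of their minimality test. Chakraborty, Ghosh, Jha and Roy \cite{CGJR} compute one maximal transitive subrelation of a finite relation. Schwikowski and Speckenmeyer \cite{SS} list the maximal \emph{acyclic} subrelations with polynomial delay. We know of no earlier polynomial-delay algorithm for minimal full contractors or for maximal suborders.

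\subsection{Relationships with the enumeration of cuts}

Khachiyan et al.\ \cite{K08} list the minimal multicuts of an undirected graph in incremental polynomial time. The directed case was left open in \cite{K07}. Theorem~\ref{thm:main} gives polynomial delay for that problem on transitive acyclic digraphs, even when some arcs may not be cut. Kurita and Kobayashi \cite{KK} obtain polynomial delay for undirected multiway cuts. Theorem~\ref{thm:clique} concerns the directed vertex version of that problem with two terminals.

\subsection{Other related frameworks}

The search schemes that we use come from \cite{TIAS,LLR,AF,BLM}, and measuring progress towards a target solution is the idea of proximity search \cite{CU}. Our contribution is the exchange that makes these schemes apply. Two special cases of Theorem~\ref{thm:semigroup} have been studied before, and we do not claim them as new: Horn cores, which are the maximal intersection-closed subsets of a set of bit vectors \cite{KPS}, and maximal numerical semigroups avoiding one integer, which are generated by swapping elements in \cite{BR}.

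The strategy behind Theorem~\ref{thm:clique} is to hide a hard solution among a controlled number of easy ones. It appears in the conditional hierarchy theorem of Capelli and Strozecki \cite{CS}. Mary \cite{Ma} gives quantitative lower bounds for listing the minimal transversals of hypergraphs of bounded dimension.

\section{Conclusions and future work}

All minimal contractions of a finite preference relation can be presented to the user one at a time, with polynomial delay and linear space. Polynomial delay and space remain possible when the stated preferences conflict, or when they are irreflexive and graded on a finite scale.

We have not settled whether the maximal \emph{preorders} inside a finite relation can be listed with polynomial delay. Lemma~\ref{lem:step} fails for preorders, because merging two classes of tied tuples may require many edges at once. Theorem~\ref{thm:clique} does not answer this question either, since it also uses added preferences. Another direction is to list the contractions of an infinite relation that can be expressed with a given set of constants.

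\section*{Appendix A}

We prove Theorem~\ref{thm:clique}. We build a digraph with two parallel tracks, which can both be kept connected only by choosing a clique. The main work is to show that the other solutions record only about half of the $k$ chosen vertices.

Let $G$ be a graph with $n$ vertices. We use \emph{variables} $1,\dots,k$, whose values are vertices of $G$, \emph{tracks} $0,1$, and \emph{rounds} $0,\dots,k$. Variable $i$ is on track $i\bmod2$ before round $i$. From round $i$ on, it is on the other track, called its \emph{late track}. Any two variables $i<j$ share a track in some round: in round $0$ if they have the same parity, and in round $i$ otherwise.

Each round has one step for every pair of variables. Number all steps consecutively as $\tau=1,\dots,L$, where $L=(k+1)\binom k2$. Variable $i$ changes track after step $g_i=i\binom k2$.

For each track $a$ and step $\tau$ there is a set $S(a,\tau)$ of vertices. We call the set a \emph{stage} and its members \emph{options}. Suppose that the step belongs to the pair $i,j$. If both variables are on track $a$ in this round, the stage \emph{reads} $i$ and $j$, and it has one option for each assignment of adjacent vertices of $G$ to them. Otherwise it has a single option and reads nothing.

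Add \emph{hubs} $h(a,\tau)$ for $0\le\tau\le L$, and arcs
\[
h(a,\tau-1)\to p\to h(a,\tau)\qquad\text{for all }p\in S(a,\tau).
\]
Add also an arc, called a \emph{wire}, from $p\in S(a,\tau)$ to $p'\in S(1-a,\tau')$ whenever $\tau'<\tau$ and the two options give different values to a common variable.

Put $s_a=h(a,0)$ and $t_a=h(1-a,L)$. For a set $F$ of options, paths are taken in the subgraph induced by $F$ and all the hubs. We call $F$ \emph{valid} if there is no path from $s_0$ to $t_0$ and none from $s_1$ to $t_1$. We call it \emph{full} if it meets every stage.

\begin{lemma}\label{lem:full}
There is a full maximal valid set if and only if $G$ has a $k$-clique.
\end{lemma}

\begin{proof}
A clique assigns values to the variables and so selects one option in every stage. No wire joins two selected options, so they form a valid set. Every maximal valid superset of it is full.

Conversely, let $F$ be full and valid. Each option of $F$ is reachable from the start of its track and reaches the end of its track. So no wire joins two options of $F$. Since $k\ge4$, every variable is read on both tracks, in rounds $0$ and $k$. Hence all options of $F$ that read it agree on its value. Every two variables are read together in some stage, so these values form a clique.
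\end{proof}

\begin{lemma}\label{lem:count}
At most $2^{O(L)}n^{k/2+1}$ maximal valid sets are not full.
\end{lemma}

\begin{proof}
Say that $h(a,\tau)$ and the options of $S(a,\tau)$ have \emph{time} $\tau$. Only the arcs leaving hubs increase time, and they increase it by one. Therefore:
\begin{itemize}
\item[$(*)$] A path from a time below $\tau$ to a time at least $\tau$ contains some hub $h(b,\tau-1)$ followed by an option of $S(b,\tau)$.
\end{itemize}

Let $F$ be maximal valid and not full. For $a\in\{0,1\}$, let $U_a$ be the set of hubs reachable from $s_a$, and let $D_a$ be the set of hubs that reach $t_a$. These two sets are disjoint. By $(*)$, the times occurring in $U_a$ form an initial segment of $\{0,\dots,L\}$, and those occurring in $D_a$ form a final segment. Let $I_a$ be the intersection of these segments. At each time in $I_a$, one hub is in $U_a$ and the other is in $D_a$.

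Suppose that $\tau-1,\tau\in I_a$. Apply $(*)$ to a path from $s_a$ to a hub of time $\tau$. It gives a track $b$ such that $h(b,\tau-1)\in U_a$ and $F$ meets $S(b,\tau)$. Then $h(b,\tau)\in U_a$ as well. So throughout $I_a$ the set $U_a$ occupies one track $b_a$, and $D_a$ occupies the other.

\medskip\noindent\emph{Pinned variables.}
Call $S(b_a,\tau)$ \emph{$a$-sending} if $\tau-1\in I_a$, and call $S(1-b_a,\tau)$ \emph{$a$-receiving} if $\tau\in I_a$. Since $F$ is valid, it contains no wire from an $a$-sending stage to an $a$-receiving stage.

Say that variable $i$ is \emph{pinned by $a$} if its late track is $b_a$, and $F$ meets both an $a$-sending stage and an $a$-receiving stage that read $i$. In that case all sending stages that read $i$ come after step $g_i$, and all receiving stages that read $i$ come no later than step $g_i$. Hence $g_i\in I_a$, and all options of $F$ in these stages give $i$ the same value $c_a(i)$.

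Let $p$ be an option in a stage met by $F$. We claim that $p\notin F$ if and only if, for some $a$, its stage is $a$-sending or $a$-receiving, and $p$ gives a value other than $c_a(i)$ to a variable $i$ pinned by $a$. The ``if'' part has just been shown.

For the converse, let $p\notin F$. By maximality, $F+p$ has a simple path from some $s_a$ to $t_a$ through $p$. Let $h$ be the last hub before $p$ on this path, and let $h'$ be the first hub after $p$. Then $h\in U_a$ and $h'\in D_a$. Let $p_1,\dots,p_r$ be the options between these hubs, with times $\tau_1>\dots>\tau_r$. We have $r\ge2$, since otherwise an option of $F$ in the stage of $p$ would join $h$ to $h'$.

The times of $h'$ and $h$ are $\tau_r$ and $\tau_1-1$. So the whole interval $[\tau_r,\tau_1-1]$ lies in $I_a$. It follows that the stage of $p_1$ is $a$-sending and the stage of $p_2$ is $a$-receiving. The wire $p_1p_2$ cannot lie in $F$, so one of its ends is $p$ and the other is in $F$. The variable on which they disagree has late track $b_a$. Since $F$ meets both stages, this variable is pinned by $a$, and $p$ disagrees with its pinned value. This proves the claim.

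Thus $F$ is determined by the sets $U_0,D_0,U_1,D_1$, the set of stages that it meets, and the pinned values. There are $2^{O(L)}$ choices for these five sets, and they determine which variables are pinned. It remains to show that at most $k/2+1$ values must be specified.

\medskip\noindent\emph{Case 1: $I_0\cap I_1=\emptyset$.}
The sets $J_a=\{i\mid g_i\in I_a\}$ are disjoint intervals of $\{1,\dots,k\}$. The variables pinned by $a$ lie in $J_a$ and all have the same parity. So the number of values is at most $(|J_0|+1)/2+(|J_1|+1)/2\le k/2+1$.

\medskip\noindent\emph{Case 2: there is $\tau\in I_0\cap I_1$, and $b_0=b_1=b$.}
Every path from $s_a$ to a hub later than $\tau$ passes through a hub of time $\tau$, which must be $h(b,\tau)$. So $U_0$ and $U_1$ agree from time $\tau$ on. Likewise, every path from a hub earlier than $\tau$ to $t_a$ passes through $h(1-b,\tau)$. So $D_0$ and $D_1$ agree up to time $\tau$. Hence $I_0=I_1$, and the same variables are pinned by $0$ and by $1$, with the same values. They have one parity, so there are at most $(k+1)/2$ of them.

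\medskip\noindent\emph{Case 3: there is $\tau\in I_0\cap I_1$, and $b_0\ne b_1$.}
Now $h(b_0,\tau)\in U_0\cap D_1$ and $h(b_1,\tau)\in U_1\cap D_0$. So there are paths from $s_0$ to $t_1$ and from $s_1$ to $t_0$. They are vertex-disjoint, because $F$ is valid. By $(*)$, at every step they enter stages from two different hubs. Hence $F$ is full, and this case does not occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Split each option $p$ into two tuples $p^{\rm in}$ and $p^{\rm out}$, which inherit its incoming and its outgoing arcs respectively. Keep the hubs as tuples. The inherited arcs form an acyclic relation, since no arc enters $p^{\rm out}$, no arc leaves $p^{\rm in}$, and no arc joins two hubs. Let $\ADD$ be its transitive closure.

Put $\CON=\{s_0t_0,s_1t_1\}$, and let $\succ$ consist of $\CON$ and the edges $p^{\rm in}p^{\rm out}$. No two of these edges share a tuple, so $\succ$ is an SPO. The weak revisions correspond exactly to the maximal valid sets. For fixed $k$, the instance has $O(n^4)$ edges.

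Run the listing algorithm until it outputs a full set or stops. By Lemma~\ref{lem:full}, this decides whether $G$ has a $k$-clique. By Lemma~\ref{lem:count}, it needs $O(n^{k/2+1})$ outputs, none of which has to be stored. The exponents in the delay and in the space bound do not depend on $k$. This gives the stated bounds.
\end{proof}

For the statement about separators, identify $h(a,0)$ with $h(a,L)$ to form a terminal $z_a$. Replace every other hub by all arcs from the stage before it to the stage after it. The complements of the maximal valid sets are then the minimal sets of nonterminal vertices that destroy all paths from $z_0$ to $z_1$ and from $z_1$ to $z_0$.

\end{document}
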